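# Masking by sparse regression coefficients: the exact limit of outlier detection in high dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the identification of $s$ mean-shift outliers among $n$ observations from a linear model with $p$ covariates, of which $k$ are active. Virouleau, Guilloux, Gaïffas and Bogdan proved that two SLOPE penalties control the False Discovery Rate (FDR) with full power when $k\log(p/k)$ and $s\log(n/s)$ are both $o(\sqrt n)$. We determine how far this can be improved, by any method, for a fixed typical realization of a Gaussian or sign design. First, we compute the limit of the minimax selection risk, with exact constants, in a regime that includes every superpolynomial $p$. The regression coefficients act as an adversary who may shrink the outliers by any vector of Euclidean norm $k\log(p/k)/\sqrt n$. Second, for $p\ge n^{1+\delta}$ and outliers whose size is a large constant times $\sqrt{\log(n/s)}$, FDR control with full power is possible if and only if $k\log(p/k)=o(\sqrt{ns\log(n/s)})$. The two-SLOPE procedure succeeds on this whole range.

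## 1. Introduction

An outlier is hard to find when the fitted model bends towards it. In classical regression the usual cause is masking, in which several outliers pull the fit in the same direction and hide each other. One remedy is to give each observation its own intercept and to penalize these intercepts [15]. With a second penalty on the regression coefficients, the method extends to models with more covariates than observations [14].

Virouleau, Guilloux, Gaïffas and Bogdan [18] take both penalties to be sorted-$\ell_1$ norms [3], and call the result E-SLOPE. Their estimation bounds allow sparsities almost proportional to $n$. Their guarantee for outlier detection stops at $\sqrt n$. One may ask whether this gap comes from the proof, from the procedure, or from the problem.

For the number of outliers, it comes from the proof. For the number of active covariates, it comes from a second kind of masking. Among many covariates, some happen to be aligned with the outlying observations. Coefficients placed on these covariates can be too weak to be noticed, and still add up to cancel the outliers. We compute the exact strength of this effect.

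## 2. Contributions of the paper

We observe $X\in\mathbb R^{n\times p}$ and
$$
y=X\beta^\star+\mu^\star+\varepsilon,\qquad \varepsilon\sim\mathcal N(0,I_n).
$$
The noise level is known and scaled to one. The outliers form the set $S=\operatorname{supp}(\mu^\star)$. For $a>0$, let
$$
\Theta(a)=\{(\beta,\mu):\ |\beta|_0\le k,\ |\mu|_0=s,\ |\mu_i|\ge a\text{ whenever }\mu_i\ne0\}.
$$
A procedure is a possibly randomized set $\hat S=\hat S(X,y)$. Its errors are
$$
\mathrm{FDP}=\frac{|\hat S\setminus S|}{|\hat S|\vee1},\qquad \mathrm{FNP}=\frac{|S\setminus\hat S|}{s}.
$$
We write $\mathrm{FDR}=\mathbb E\,\mathrm{FDP}$, and $\Pi=1-\mathbb E\,\mathrm{FNP}$ for the power. As in [18], the design is held fixed in these expectations. The minimax risk of the design is
$$
\mathcal R_X(a)=\inf_{\hat S}\ \sup_{\Theta(a)}\ \mathbb E[\mathrm{FDP}\vee\mathrm{FNP}].
$$

### 2.1. Related works

Theorem 4.1 of [18] concerns deterministic designs with entries $O(n^{-1/2})$ that satisfy restricted eigenvalue and incoherence conditions. It gives $\limsup\mathrm{FDR}\le q$ and $\Pi\to1$ when $s\to\infty$, $a$ is a large multiple of $\sqrt{\log n}$, and
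$$
k\log(p/k)\vee s\log(n/s)=o(\sqrt n).\tag{2.1}
$$
Later works [6, 16, 13] obtain nearly optimal rates for estimating $\beta^\star$. Their results do not concern the recovery of $S$. For variable selection by SLOPE, Kos and Bogdan [12] also work under a square-root condition.

When there is no regression term, Abraham, Castillo and Roquain [1] show that the minimax value of $\mathrm{FDR}+1-\Pi$ at $a=\sqrt{2\log(n/s)}+b$ tends to $\Phi(-b)$, where $\Phi$ is the standard normal distribution function. This is the closest exact result that we know.

Square-root barriers are familiar in inference on one linear functional of $\beta^\star$ [5, 10, 20]. They arise there from an unknown covariance or a dense loading, and are described up to constants or logarithms. The idea of moving a functional with many undetectable coefficients comes from this literature; see also [9] on undetectability. Our prior has the block structure of sparse superposition codes [11], and we analyze it with a channel resolvability bound in the style of Hayashi [7].

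### 2.2. Main contributions

Put
$$
\ell=\log(p/k),\qquad t=\sqrt{2\log(n/s)},\qquad r=\frac{k\ell}{\sqrt{ns}},
$$
and define
$$
\Psi(b,r)=\sup\{\mathbb E\,\Phi(H-b):\ H\ge0,\ \mathbb EH^2\le r^2\},
$$
where the supremum is over random variables $H$. This is the largest fraction of outliers lying $b$ above a threshold that can be lost when they are shrunk by amounts of mean square $r^2$.

In Section 3 we prove that $\mathcal R_X(a)=\Psi(a-t,r)+o_P(1)$ when $\log_+(k/s)=o(\ell)$. In Section 4 we replace (2.1) by a necessary and sufficient condition. Table 1 gives an overview. To our knowledge, the limit and the condition are both new. Preliminary results are in Appendices A and B, and the proofs are in Appendices C and D.

*Table 1. Guarantees and limits for outlier detection. The full assumptions are in the statements.*

| Regime | Conclusion | Reference |
|---|---|---|
| $k\ell\vee s\log(n/s)\ll\sqrt n$ | E-SLOPE succeeds at $a=C\sqrt{\log n}$ | [18] |
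| $k\ell\ll\sqrt{ns\log(n/s)}$ | E-SLOPE succeeds at $a=Ct$ | Theorem 4.1 |
| $k\ell\gtrsim\sqrt{ns\log(n/s)}$, $p\ge n^{1+\delta}$ | every procedure fails at $a=Ct$ | Theorem 4.2 |
| $\log_+(k/s)\ll\ell$ | the risk is $\Psi(a-t,r)+o_P(1)$ | Theorem 3.2 |

## 3. Limiting risk for the selection of the support of $\mu^\star$

All limits are taken as $n\to\infty$, and $p,k,s,a$ depend on $n$.

**Assumption 3.1.** *We have $X=G/\sqrt n$, where the entries of $G$ are i.i.d. and either standard Gaussian or uniform on $\{-1,1\}$. Moreover $k\ge1$ and*
$$
s\to\infty,\qquad s/n\to0,\qquad \ell\to\infty,\qquad k\ell/n\to0 .
$$

The sign design has normalized columns and entries $\pm n^{-1/2}$. By Lemma B.1, it satisfies the restricted eigenvalue and incoherence conditions of [18] with constants $\kappa_1\to1$ and $\kappa_2\to0$. Our lower bounds therefore hold inside the class of designs of that paper.

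**Theorem 3.2.** *Suppose that Assumption 3.1 holds and that $\log_+(k/s)=o(\ell)$. For the sign design, suppose also that $s/\ell\to\infty$. Then, for every sequence $a>0$,*
$$
\mathcal R_X(a)-\Psi(a-t,r)\longrightarrow0\quad\text{in probability.}
$$

The condition on $k/s$ is automatic when $\log p/\log n\to\infty$. It also covers nontrivial polynomial cases, such as $p=n^2$ and $k=s=\lfloor n/\log^2n\rfloor$, where $r\to1$.

Since $\Psi(b,0)=\Phi(-b)$, the limit found in [1] reappears when $r\to0$. When $r\to\infty$, Lemma A.1 shows that a risk $\delta\in(0,1)$ is reached at
$$
a=\sqrt{2\log(n/s)}+(1+o(1))\,\frac{k\log(p/k)}{\sqrt{\delta\,ns}}.
$$

The constant can be understood as follows. For a unit vector $v$, covariate $j$ contributes $(G^\top v)_j\beta_j/\sqrt n$ to $\langle v,X\beta\rangle$. It escapes notice as long as $(G^\top v)_j^2+\beta_j^2<2\ell$, and the largest product under this constraint is $\ell$.

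Theorem 3.2 follows from the next two results, which hold more generally. For $0\le\alpha<1$, set
$$
c_\alpha=\sup_{0<\theta\le1}\frac{1-\alpha/\theta}{1+\theta},
$$
so that $c_0=1$ and $c_\alpha\ge(1-\alpha)/2$.

**Theorem 3.3.** *Suppose that Assumption 3.1 holds and that $\limsup\log_+(k/s)/\ell\le\alpha<1$. For the sign design, suppose also that $s/\ell\to\infty$. For every sequence $a>0$ and every $\eta>0$, with probability tending to one, $X$ is such that*
$$
\mathcal R_X(a)\ge\Psi(a-t,c_\alpha r)-\eta,
$$
*and such that every procedure satisfies*
$$
\sup_{\Theta(a)}(1-\Pi)\ \ge\ \Big(1-\sup_{\Theta(a)}\mathrm{FDR}\Big)\,\Psi(a-t,c_\alpha r)-\eta .
$$

The proof is in Appendices C.1 and C.2. The least favorable coefficients depend on $X$. This is allowed for guarantees that hold for a given design and all sparse parameters, such as those of [18]. The theorem says nothing about the risk averaged over $X$ at a parameter chosen beforehand.

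**Theorem 3.4.** *Under Assumption 3.1, for every sequence $a>0$ and every $\eta>0$, with probability tending to one,*
$$
\mathcal R_X(a)\le\Psi(a-t,r)+\eta .
$$

The proof is in Appendices C.3 and C.4. The procedure starts from E-SLOPE and selects covariates again, judging each one both by its estimated coefficient and by its alignment with small sets of observations. It uses $k,s,a$ and a combinatorial search.

## 4. The range of asymptotic FDR control with full power

Let $J_\lambda(x)=\sum_i\lambda_i|x|_{(i)}$, where $|x|_{(1)}\ge|x|_{(2)}\ge\cdots$. E-SLOPE computes
$$
(\tilde\beta,\tilde\mu)\in\operatorname*{argmin}_{\beta,\mu}\big\{\|y-X\beta-\mu\|^2+2J_{\tilde\lambda}(\beta)+2J_\lambda(\mu)\big\}\tag{4.1}
$$
and reports $\hat S=\operatorname{supp}(\tilde\mu)$. Put $\omega_i=\sqrt{\log(2n/i)}$ and $\tilde\omega_j=\sqrt{\log(2p/j)}$. We allow any non-increasing weights such that, for constants $A,A'$,
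$$
6\omega_i\le\lambda_i\le A\omega_i+A',\qquad 6\tilde\omega_j\le\tilde\lambda_j\le A\tilde\omega_j+A'.\tag{4.2}
$$

The weights of [18] are $\tilde\lambda_j=\rho\tilde\omega_j$ and $\lambda_i=\rho(1+\epsilon)\Phi^{-1}(1-iq/2n)$, with $\rho\ge2(4+\sqrt2)$. For $q\le1/2$ they satisfy (4.2) with $A=\sqrt2\rho(1+\epsilon)$. Indeed, the bounds $e^{-x^2/2-x}\le2\Phi(-x)\le e^{-x^2/2}$ for $x\ge0$ give
$$
\omega_i/\sqrt2\le\Phi^{-1}(1-iq/2n)\le\sqrt2\,\omega_i+\sqrt{2\log(1/q)}.
$$

**Theorem 4.1.** *Suppose that Assumption 3.1 and (4.2) hold, that $a\ge(A+4)\sqrt{\log(n/s)}$, and that*
$$
k\log(p/k)=o\big(\sqrt{ns\log(n/s)}\big).\tag{4.3}
$$
*Then E-SLOPE satisfies $\sup_{\Theta(a)}\mathrm{FDR}\to0$ and $\inf_{\Theta(a)}\Pi\to1$ in probability.*

The proof is in Appendix D.1. The magnitude assumed in [18] implies the one assumed here, and the restriction $s\log(n/s)=o(\sqrt n)$ has become $s=o(n)$. The next result shows that (4.3) cannot be relaxed.

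**Theorem 4.2.** *Suppose that Assumption 3.1 holds and that $p\ge n^{1+\delta}$ for a fixed $\delta>0$. For the sign design, suppose also that $s/\log p\to\infty$. Let $1\le a\le n^{o(1)}$ and*
$$
\liminf\frac{k\log(p/k)}{a\sqrt{ns}}>0 .
$$
*For every $q<1$ there is $c>0$ such that, with probability tending to one, every procedure with $\sup_{\Theta(a)}\mathrm{FDR}\le q$ has $\inf_{\Theta(a)}\Pi\le1-c$.*

The proof is in Appendix D.2. Applied along subsequences with $a=C\sqrt{\log(n/s)}$, it shows that (4.3) is necessary. Taking $s=\lceil\log^2n\rceil$ and $p=n^2$ shows that the condition on $k$ in (2.1) can gain only logarithmic factors unless $s$ is bounded from below.

A small number of outliers is thus harder to find than a large number. Let $p=n^2$ and $k=n^{3/4}$. E-SLOPE identifies $n^{2/3}$ outliers of size $C\sqrt{\log n}$. By Theorem 3.3, the minimax risk for $n^{1/4}$ outliers of size $n^{1/8}$ tends to one.

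## 5. Conclusion

For a fixed typical design, the cost of the unknown regression vector in outlier detection is governed by $r=k\log(p/k)/\sqrt{ns}$. This quantity gives the range in which the conclusion of [18] can hold, and gives the limiting risk when $\log_+(k/s)=o(\ell)$.

Two questions remain open. For $0<\alpha<1$, our bounds on the risk differ by the factor $c_\alpha$ in the argument $r$. We also do not know whether the exact risk can be attained in polynomial time.

## Appendix A. Technical inequalities

The norm $\|\cdot\|$ is Euclidean, and $\|x\|_{[j]}$ is the Euclidean norm of the $j$ entries of $x$ that are largest in absolute value. The vector $x_T$ agrees with $x$ on $T$ and vanishes elsewhere. Constants $C$ may depend on fixed auxiliary constants, but not on $n$ or on $(\beta^\star,\mu^\star)$.

We use the following published facts. The first three hold for both designs.

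**(F1)** If $F$ is convex and 1-Lipschitz for the Frobenius norm, then $\mathbb P(F(G)>\mathbb EF(G)+x)\le e^{-x^2/8}$ [4, Theorems 5.6 and 6.10].

**(F2)** Let $\mathcal H\subset\mathbb R^p$ and $\mathcal U\subset\mathbb R^n$ be symmetric subsets of the unit balls, and let $\mathrm w$ denote Gaussian width. By [17, Theorems 8.7.1 and 9.1.1],
$$
\mathbb E\sup_{h\in\mathcal H,u\in\mathcal U}\langle Gh,u\rangle\le C(\mathrm w(\mathcal H)+\mathrm w(\mathcal U)),\qquad
\mathbb E\sup_{h\in\mathcal H}\big|\|Gh\|-\sqrt n\|h\|\big|\le C\,\mathrm w(\mathcal H).
$$

**(F3)** If $\mathcal L$ is a linear map of rank at most $d$ and operator norm at most 1, then $\mathbb P(\|\mathcal L(G)\|>\sqrt d+\sqrt{2x})\le e^{-x}$ [8].

**(F4)** For independent centered variables $Z_j$ and $0<\theta\le1$, we have $\mathbb E|\sum_jZ_j|^{1+\theta}\le2\sum_j\mathbb E|Z_j|^{1+\theta}$ [19].

**(F5)** For probability measures $P,Q$, we have $\mathbb E_PF\le\mathrm{KL}(P\|Q)+\log\mathbb E_Qe^F$ [4, Section 4.9]. In particular $P(\mathcal G)\le(\mathrm{KL}(P\|Q)+\log2)/\log(1/Q(\mathcal G))$.

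**Lemma A.1.** *The function $\Psi$ is 1-Lipschitz in each argument. It satisfies $\Psi(b,r)\ge\Phi(r-b)$, and $\Psi(b,cr)\ge c^2\Psi(b,r)$ for $0\le c\le1$. As $b\to+\infty$, uniformly in $r$,*
$$
\Psi(b,r)=\min(1,r^2/b^2)+o(1).
$$

*Proof.* The Lipschitz property follows from that of $\Phi$, after rescaling $H$ when $r$ varies. For the two inequalities, take $H=r$, or multiply $H$ by an independent Bernoulli$(c^2)$ variable. Finally, Markov's inequality at $b-\sqrt b$ and a variable with values in $\{0,b+\sqrt b\}$ give
$$
\Phi(\sqrt b)\min\Big(1,\frac{r^2}{(b+\sqrt b)^2}\Big)\le\Psi(b,r)\le\min\Big(1,\frac{r^2}{(b-\sqrt b)^2}\Big)+\Phi(-\sqrt b).\qquad\square
$$

**Lemma A.2.** *Given $x\in\mathbb R^n$ and $D\ge0$, there is a random set $\hat S$ of size $s$ such that $\mathbb E|S\setminus\hat S|\le sD$ for every set $S$ of size $s$ with $\|x-\mathbf 1_S\|^2\le sD$.*

*Proof.* Consider the polytope of vectors $\phi\in[0,1]^n$ such that
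$$
\sum_i\phi_i=s,\qquad \sum_i\big[\phi_i(1-x_i)^2+(1-\phi_i)x_i^2\big]\le sD .
$$
It contains each $\mathbf 1_S$ in question, so we may assume that it is nonempty. Let $\phi$ be its point of least norm. Each bracket equals $\phi_i(1-\phi_i)+(x_i-\phi_i)^2$. Hence
$$
\langle\phi,\mathbf 1_S\rangle\ge\|\phi\|^2=s-\sum_i\phi_i(1-\phi_i)\ge s-sD .
$$
The vector $\phi$ is a convex combination of indicators of sets of size $s$. Draw $\hat S$ from this combination. $\square$

## Appendix B. Results related to the random design

Put $\Lambda^2=k\ell+s\log(n/s)$, which is $o(n)$, and $\zeta=X^\top\varepsilon$. For $h\in\mathbb R^p$ and $u\in\mathbb R^n$, define
$$
N(h)=\|h\|+J_{\tilde\omega}(h)/\Lambda,\qquad N(u)=\|u\|+J_\omega(u)/\Lambda .
$$
Fix an integer $K\ge1$, and let $V$ be the set of unit vectors of $\mathbb R^n$ with at most $Ks$ nonzero entries. Since $\sum_{i\le j}\omega_i^2\le j\log(2en/j)$, we have $N(v)\le C$ on $V$. Likewise $N(h)\le C\|h\|$ when $|h|_0\le2k$.

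**Lemma B.1.** *Under Assumption 3.1, the following hold with probability tending to one, with deterministic $o(\cdot)$ terms. For all $h,h',u,i,j$,*
$$
|\langle Xh,u\rangle|\le C\Lambda n^{-1/2}N(h)N(u),\tag{B.1}
$$
$$
|\langle Xh,Xh'\rangle-\langle h,h'\rangle|\le o(1)N(h)N(h'),\tag{B.2}
$$
$$
|\varepsilon|_{(i)}\le3\omega_i,\qquad|\zeta|_{(j)}\le3\tilde\omega_j .\tag{B.3}
$$
*If $\liminf r>0$, then in addition, for all $|T|\le k$ and $v\in V$,*
$$
\|(G^\top v)_T\|^2+\|\zeta_T\|^2\le2\ell|T|+o(k\ell),\tag{B.4}
$$
*and for every orthonormal family $h_1,\dots,h_d$ supported on such a set $T$,*
$$
\sum_{l\le d}\|Gh_l\|_{[Ks]}\le\big(5\sqrt d+o(1)\,d\big)\sqrt{k\ell}.\tag{B.5}
$$

Bounds of the type (B.1)–(B.3) are standard [2, 6, 16, 13]. The exact constant rests on (B.4) and (B.5).

*Proof.* Given $\varepsilon$ with $\|\varepsilon\|^2\le2n$, the $\zeta_j$ are i.i.d. and sub-Gaussian with variance proxy 2. Hence $\mathbb Ee^{\zeta_j^2/9}\le3/\sqrt5$ and $\mathbb Ee^{2\zeta_j^2/9}\le3$. By Chebyshev's inequality, $\sum_je^{\zeta_j^2/9}\le2p$ with probability tending to one. Then $j\exp(|\zeta|_{(j)}^2/9)\le2p$ for all $j$. The same argument applies to $\varepsilon$, which proves (B.3).

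For a standard Gaussian vector $g\in\mathbb R^p$, we have in the same way $|g|_{(j)}^2\le9\log(j^{-1}\sum_ie^{g_i^2/9})$. It follows that $\mathbb E\max_j|g|_{(j)}/\tilde\omega_j\le C$. So the unit balls of both norms $N$ have width at most $C\Lambda$, and $\mathrm w(V)\le C\sqrt{s\log(n/s)}$. Now (B.1) follows from (F1) and (F2). Also (B.2) follows from (F2), Markov's inequality and polarization.

Suppose from now on that $\liminf r>0$. Then
$$
\frac{s\log(n/s)}{k\ell}=\frac{\sqrt{s/n}\,\log(n/s)}{r}\to0.\tag{B.6}
$$
Condition on $\varepsilon$ with $\|\varepsilon\|^2=(1+o(1))n$ and $|\varepsilon|_{(i)}\le3\omega_i$ for all $i$. Uniformly in $v\in V$, the $n\times2$ matrix $[v,\varepsilon/\sqrt n]$ has operator norm $1+o(1)$. So the left side of (B.4) is $\|\mathcal L(G)\|^2$ for a map $\mathcal L$ of rank at most $2k$ and norm at most $1+o(1)$.

Take an $(s/n)$-net in each of the coordinate spheres that make up $V$. Their union $V_0$ satisfies $\log|V_0|\le Cs\log(n/s)=o(k\ell)$. Also $\log\binom pj\le j\ell+k$ for $j\le k$. Apply (F3) with
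$$
x=\ell|T|+k+\log k+\log|V_0|+s=\ell|T|+o(k\ell).
$$
A union bound gives (B.4) on $V_0$, with failure probability at most $e^{-s}$. The supremum of $\|(G^\top v)_T\|$ over $V$ is at most $(1-s/n)^{-1}$ times its maximum over $V_0$, and so is $O(\sqrt{k\ell})$. Passing from $V_0$ to $V$ therefore costs $o(k\ell)$.

For (B.5), fix $T$ and $d$, and let $F(G)$ be the supremum of the left side over orthonormal families. It is a supremum of linear forms $\langle G,\sum_lv_lh_l^\top\rangle$ with $v_l\in V$, and $\|\sum_lv_lh_l^\top\|_F=\sqrt d$. Thus $F$ is convex and $\sqrt d$-Lipschitz. By (F2) and (B.6),
$$
\mathbb EF\le Cd\big(\sqrt k+\sqrt{s\log(n/s)}\big)=d\cdot o(\sqrt{k\ell}).
$$
Apply (F1) to $F/\sqrt d$ with $x=5\sqrt{k\ell}$, and take a union bound over the at most $ke^{2k\ell}$ pairs $(T,d)$. $\square$

By Markov's inequality, there are sets of matrices, of probability tending to one, on which Lemma B.1 holds with conditional probability $1-o(1)$ given $X$. **In Lemma B.2 and in Appendices C.3, C.4 and D.1, we fix an arbitrary sequence of such matrices and an arbitrary sequence of parameters.** Probabilities then refer to the noise. Since the sequences are arbitrary, the conclusions are uniform.

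**Lemma B.2.** *Let $h=\tilde\beta-\beta^\star$ and $u=\tilde\mu-\mu^\star$, for weights satisfying (4.2). If (B.1)–(B.3) hold and $n$ is large, then $N(h)+N(u)\le C\Lambda$. Consequently,*
$$
|\langle Xh,v\rangle|\le C\Lambda^2n^{-1/2}N(v)\qquad\text{for all }v\in\mathbb R^n.\tag{B.7}
$$

*Proof.* We follow [2, 18]. The optimality conditions give
$$
\|Xh+u\|^2\le\langle\zeta,h\rangle+\langle\varepsilon,u\rangle+J_{\tilde\lambda}(\beta^\star)-J_{\tilde\lambda}(\tilde\beta)+J_\lambda(\mu^\star)-J_\lambda(\tilde\mu).
$$
By (B.3), the noise terms are at most $\frac12J_{\tilde\lambda}(h)+\frac12J_\lambda(u)$. Bounding $J_\lambda(\tilde\mu)$ from below by assigning the first $s$ weights to $S$, we get
$$
J_\lambda(\mu^\star)-J_\lambda(\tilde\mu)\le2\sum_{i\le s}\lambda_i|u|_{(i)}-J_\lambda(u)\le C\Lambda\|u\|-J_\lambda(u),
$$
and likewise for $\beta$. With $D=\|h\|+\|u\|$, this yields
$$
\|Xh+u\|^2+\tfrac12J_{\tilde\lambda}(h)+\tfrac12J_\lambda(u)\le C\Lambda D .
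$$
Hence $N(h)+N(u)\le CD$. Then (B.1) and (B.2) give $\|Xh+u\|^2\ge D^2/3$, so $D\le C\Lambda$. Finally (B.7) follows from (B.1). $\square$

## Appendix C. Proofs for Section 3

### C.1. Cancelling a sparse vector with regression coefficients

**Proposition C.1.** *Under the assumptions of Theorem 3.3, fix $0<c<c_\alpha$ and $C_0>0$. There is a random vector $U$, independent of $(G,\varepsilon)$, with the following property. Let $\xi\in\mathbb R^n$ be deterministic, with*
$$
|\xi|_0\le s,\qquad\|\xi\|\le cr\sqrt s,\qquad\|\xi\|_\infty\le C_0r .
$$
*Then one can draw a $k$-sparse vector $\beta$ given $G$, independently of $\varepsilon$, so that $Y=X\beta+\xi+\varepsilon$ satisfies*
$$
\mathrm{KL}\big(\mathrm{law}(G,Y)\,\big\|\,\mathrm{law}(G,\varepsilon+U)\big)=o(s),
$$
*uniformly in $\xi$.*

*Proof.* **Construction.** Let $P_0$ be the law of a column of $G$. For $g\in\mathbb R^n$, let $P_g$ have density $L_0(x)\propto e^{\langle g,x\rangle}$ with respect to $P_0$. Its mean $\bar g$ is $g$ for the Gaussian design and $(\tanh g_i)_i$ for the sign design.

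Put $\gamma=\sqrt{c\ell/n}$, so that $k\gamma^2\to0$, and choose $g$ such that $\bar g=-\xi/(k\gamma)$. Then $\|\bar g\|^2\le c\ell$ and $\|\bar g\|_\infty\le C\sqrt{\ell/s}$. For the sign design the last bound tends to zero, so $g$ exists and $\|g\|_\infty\to0$. In both cases,
$$
\|g\|^2+n\gamma^2\le(2c+o(1))\ell.\tag{C.1}
$$

Form $k$ disjoint blocks $B_1,\dots,B_k$ of $m=\lfloor p/k\rfloor$ columns of $G$. Independently in each block, select one column $Z_l$ with probability proportional to its value of $L_0$. Give the selected columns the coefficient $\sqrt{c\ell}$, and all other columns the coefficient zero. Then
$$
Y=\varepsilon+\gamma\sum_{l\le k}(Z_l-\bar g).
$$
Let $U$ be $\gamma$ times the sum of $k$ fresh independent draws from $P_0$.

**A moment bound for one block.** Let $\mathsf P$ be the joint law of a block $B$, its selected index, and $Y'=\gamma Z+\varepsilon$, where $Z$ is the selected column. Let $\mathsf P'$ be the corresponding law when the index is uniform, $Z\sim P_g$, and the other columns are independent with law $P_0$. Then
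$$
\frac{d\mathsf P'}{d\mathsf P}=W:=\frac1m\sum_{x\in B}L_0(x),
$$
where the sum runs over the $m$ columns of the block.

Choose $\theta\in(0,1]$ with $c<(1-\alpha/\theta)/(1+\theta)$, and put $\kappa=\theta(1+\theta)/2$. Under $\mathsf P'$, let $L$ be the conditional density of $Z$ given $Y'$, with respect to $P_0$. Define
$$
\Gamma=\mathbb E_{\mathsf P'}L(Z)^\theta=\mathbb E_{\mathsf P'}\int L^{1+\theta}\,dP_0 .
$$
This quantity is a product over the rows. We bound the factor of row $i$.

For the Gaussian design, the conditional law is $\mathcal N(w,1-d)$, with $d=\gamma^2/(1+\gamma^2)$ and $w\sim\mathcal N(g_i,d)$. The integral equals
$$
(1-d)^{-\theta/2}(1+\theta d)^{-1/2}\exp\Big(\frac{\kappa w^2}{1+\theta d}\Big)\le e^{\kappa w^2+C\gamma^4}.
$$

For the sign design, the conditional density is $e^{wx}/\cosh w$, with $w=g_i+\gamma Y_i'$. The integral equals $\cosh((1+\theta)w)/\cosh^{1+\theta}w$. It is at most $e^{\kappa w^2}$, as one sees by differentiating its logarithm and using that $\tanh$ is 1-Lipschitz. Given $Z$, we have $w\sim\mathcal N(g_i\pm\gamma^2,\gamma^2)$.

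If $w\sim\mathcal N(w_0,\sigma^2)$, then $\mathbb Ee^{\kappa w^2}=(1-2\kappa\sigma^2)^{-1/2}\exp(\kappa w_0^2/(1-2\kappa\sigma^2))$. In both cases the factor of row $i$ is therefore at most $\exp\{(1+o(1))\kappa(g_i^2+\gamma^2)\}$. By (C.1), $\log\Gamma\le(\theta(1+\theta)c+o(1))\ell$. Setting $\tau=\ell m^{-\theta}\Gamma$, we obtain
$$
k\tau/s\le\exp\{\ell\,(\alpha-\theta+\theta(1+\theta)c+o(1))\}\to0.\tag{C.2}
$$

**The two laws of one block are close.** Since $L_0$ is the average of $L$ over $Y'$, Jensen's inequality gives $1\le\int L_0^{1+\theta}dP_0\le\Gamma$. By (F4), $\mathbb E_{\mathsf P}|W-1|^{1+\theta}\le Cm^{-\theta}\Gamma$.

On $\{W\ge1/2\}$ we have $W-1-\log W\le C|W-1|^{1+\theta}$. On the complement we use
$$
W-1-\log W\le-\frac1m\sum_{x\in B}\log L_0(x).
$$
The right side has mean at most $\|g\|^2/2$ and variance $\|g\|^2/m$. By the Cauchy–Schwarz inequality, its expectation on $\{W<1/2\}$ is at most $C\ell(\mathsf P(W<1/2)+1/m)$. Markov's inequality then gives
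$$
\mathrm{KL}(\mathsf P\|\mathsf P')=\mathbb E_{\mathsf P}[W-1-\log W]\le C\tau.\tag{C.3}
$$

**The response carries little information on the design.** The density of $\mathsf P'_{B,Y'}$ with respect to $P_0^{\otimes m}\otimes\mathsf P'_{Y'}$ is $f=m^{-1}\sum_{x\in B}L(x)$. Jensen's inequality over the unselected columns gives
$$
\mathbb E_{\mathsf P'}f^\theta\le\mathbb E_{\mathsf P'}(1+L(Z)/m)^\theta\le1+m^{-\theta}\Gamma .
$$
Write $\mathrm I$ for mutual information. By (F5) applied to $\theta\log f$, and by (C.3),
$$
\mathrm I_{\mathsf P}(B;Y')\le\mathrm{KL}\big(\mathsf P_{B,Y'}\,\big\|\,P_0^{\otimes m}\otimes\mathsf P'_{Y'}\big)
\le\mathrm{KL}(\mathsf P\|\mathsf P')+\mathbb E_{\mathsf P}\log f\le C\tau .
$$
The pairs $(B_l,Z_l)$ are independent, and the unused columns play no role. The chain rule and (C.2) therefore give
$$
\mathrm I(G;Y)\le\sum_{l\le k}\mathrm I\big(B_l;\,Y,(B_{l'},Z_{l'})_{l'\ne l}\big)=k\,\mathrm I_{\mathsf P}(B;Y')=o(s).
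$$

**The marginal law of the response.** The divergence in the statement equals $\mathrm I(G;Y)+\mathrm{KL}(\mathrm{law}(Y)\|\mathrm{law}(\varepsilon+U))$. It remains to bound the second term.

The selection uses only the rows in $R=\operatorname{supp}(\xi)$. So $Y_{R^c}$ is independent of $Y_R$ and has the law of $(\varepsilon+U)_{R^c}$. Under $P_g$, the coordinates of $Z-\bar g$ are independent, centered and sub-Gaussian with variance proxy 1. Apply (F5) and (C.3) to linear forms in $Z-\bar g$, and to $\|(Z-\bar g)_R\|^2/4$. This gives
$$
\|\mathbb E_{\mathsf P}Z-\bar g\|^2\le C\tau,\qquad\mathbb E_{\mathsf P}\|(Z-\bar g)_R\|^2\le C(s+\tau).
$$
By joint convexity of the divergence, the second term is at most
$$
\frac12\,\mathbb E\Big\|\gamma\sum_l(Z_l-\bar g)_R-U_R\Big\|^2\le Ck\gamma^2(s+k\tau)=o(s).\qquad\square
$$

### C.2. Proof of Theorem 3.3

Fix $\eta\in(0,1)$ and $0<c<c_\alpha$. Put $b=a-t$ and $\psi=\Psi(b,cr)$.

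**The prior.** For large $n$ there are numbers $x_1,\dots,x_s\in[0,a\wedge(r/\sqrt\eta)]$ such that
$$
\frac1s\sum_lx_l^2\le c^2r^2,\qquad\frac1s\sum_l\Phi(x_l-b)\ge\psi-3\eta.\tag{C.4}
$$
To see this, take $H$ within $\eta$ of the supremum that defines $\psi$. Truncating $H$ at $r/\sqrt\eta$ loses at most $\eta$, and truncating it at $a$ loses at most $\Phi(-t)$. Then take $x_1=0$, and let $x_l$ be the quantile of order $(l-1)/s$ for $l\ge2$. This loses at most $1/s$.

Form $s$ disjoint groups of $\lfloor n/s\rfloor$ rows. Choose $i_l$ uniformly in group $l$, independently of the other groups and of $G$. Set
$$
S=\{i_1,\dots,i_s\},\qquad\mu^\star=a\mathbf 1_S,\qquad\xi=\sum_lx_l\mathbf 1_{\{i_l\}} .
$$
Draw $\beta^\star$ from Proposition C.1 applied to $\xi$. Let $\mathbb P$ be the resulting law of $(S,G,y)$. Let $\mathbb Q$ be the law obtained when instead $y=w+U$, with $w=\mu^\star-\xi+\varepsilon$. By the proposition, $\mathrm{KL}(\mathbb P\|\mathbb Q)=o(s)$.

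**Success is exponentially unlikely under $\mathbb Q$.** For a given procedure, consider the event
$$
\mathcal G=\{|\hat S|\le s/\eta,\ \ |\hat S\cap S|>(1-\psi+8\eta)s\}.
$$
Under $\mathbb Q$, the pair $(G,U)$ is independent of $(S,w)$, so $\hat S$ is a randomized function of $w$. Call a row *high* if $w_i>t-\eta$. Call a group *crowded* if it has at least $\eta^{-2}$ high rows. By Hoeffding's inequality, each of the following statements fails with probability at most $e^{-\eta^2s/2}$ for large $n$.

1. At most $(1-\psi+5\eta)s$ outliers are high. Indeed, outlier $l$ is high with probability $1-\Phi(x_l-b-\eta)$, and (C.4) applies.

2. At most $\eta s$ groups are not crowded. Indeed, $(n/s)\Phi(\eta-t)\to\infty$, so each group is crowded with probability tending to one.

3. If $|\hat S|\le s/\eta$, then $\hat S$ contains at most $2\eta s$ outliers that lie in crowded groups and are not high. Indeed, given $w$, the $i_l$ are independent, and $\mathbb Q(i_l=i\mid w)$ is proportional to $e^{(a-x_l)w_i}$. This is nondecreasing in $w_i$. In a crowded group, a row that is not high therefore has posterior probability at most $\eta^2$, and the conditional mean of the count is at most $\eta s$.

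Together these statements exclude $\mathcal G$, so $\mathbb Q(\mathcal G)\le3e^{-\eta^2s/2}$. By (F5), $\mathbb P(\mathcal G)\to0$ uniformly over procedures.

**Fixing the design.** Apply this to the rule that maximizes the posterior probability of $\mathcal G$ over the finitely many sets $\hat S$. By Markov's inequality, with probability tending to one, $X$ is such that $\mathbb P(\mathcal G\mid X)\le\eta$ for every procedure. Given $X$, our construction is a prior on $\Theta(a)$, independent of the noise.

Outside $\mathcal G$, either $\mathrm{FDP}\ge1-\eta$ or $\mathrm{FNP}\ge\psi-8\eta$. Thus $\mathcal R_X(a)\ge\psi-9\eta$. If the worst-case FDR is $q$, the first alternative has probability at most $q+\eta$. The prior mean of FNP is then at least $(1-q)\psi-10\eta$.

Finally, $\psi\ge(c/c_\alpha)^2\Psi(b,c_\alpha r)$ by Lemma A.1. Since $c<c_\alpha$ and $\eta$ are arbitrary, the theorem follows. $\square$

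### C.3. Prediction on small sets of observations

**Proposition C.2.** *Suppose that $r$ converges in $[0,\infty]$. Fix $K\ge1$ and $\eta\in(0,1)$, and put $r_\eta=(1+\eta)r+\eta$. There is an estimator $\hat\beta$ such that $\xi=X(\beta^\star-\hat\beta)$ has the following properties.*

*(a) With probability tending to one, $\|\xi\|_{[Ks]}\le r_\eta\sqrt s$.*

*(b) If $r$ is bounded, then for each $\delta>0$ there is a set $\Xi\subset\mathbb R^n$ of bounded cardinality, not depending on the noise, such that $\min_{\xi'\in\Xi}\|\xi-\xi'\|_{[Ks]}\le\delta\sqrt s$ with probability tending to one.*

*Proof.* Compute (4.1) with the weights $6\tilde\omega$ and $6\omega$. If $r\to0$, take $\hat\beta=\tilde\beta$ and $\Xi=\{0\}$. Indeed, (B.7) gives $\|\xi\|_{[Ks]}\le C\Lambda^2/\sqrt n=o(\sqrt s)$.

Suppose now that $\lim r>0$, so that $\Lambda^2\sim k\ell$ by (B.6). As in the debiasing of the Lasso [10], set
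$$
z=\tilde\beta+X^\top(y-X\tilde\beta-\tilde\mu)=\beta^\star+\zeta+e,\qquad e=(I-X^\top X)h-X^\top u .
$$
Lemma B.2, (B.1) and (B.2) give $\|e\|_{[2k]}=o(\sqrt{k\ell})$. For $R\subset\{1,\dots,p\}$, define
$$
\Delta(R)=\max_{v\in V}\ \max_{T\subset R^c,\ |T|\le k}\big\{\|(G^\top v)_T\|^2+\|z_T\|^2-2\ell|T|\big\}\ \ge0 .
$$
The estimator is
$$
\hat T\in\operatorname*{argmin}_{|R|\le k}\{\Delta(R)+\eta\ell|R|\},\qquad\hat\beta=z_{\hat T}.
$$

Let $T^\star=\operatorname{supp}(\beta^\star)$. By (B.4) and the bound on $e$, we have $\Delta(T^\star)=o(k\ell)$. For fixed $v$, the expression that defines $\Delta$ is additive in $T$, so $\Delta(R\cap R')\le\Delta(R)+\Delta(R')$. Comparing $\hat T$ first with $T^\star$ and then with $\hat T\cap T^\star$, we obtain
$$
\Delta(\hat T)\le(\eta+o(1))k\ell,\qquad|\hat T\setminus T^\star|\le\frac{\Delta(T^\star)}{\eta\ell}=o(k).
$$

It follows from (B.4) that $\|\zeta_{\hat T\setminus T^\star}\|^2=o(k\ell)$. Also $\mathbb E\|\zeta_{T^\star}\|^2\le2k$ by (B.2), so $\|\zeta_{T^\star}\|^2\le k\sqrt\ell$ with probability tending to one. With $M=T^\star\setminus\hat T$, we can therefore write
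$$
\beta^\star-\hat\beta=z_M+h',\qquad h'=-(\zeta+e)_{T^\star\cup\hat T},\qquad\|h'\|=o(\sqrt{k\ell}).
$$
By (B.1), $\|Xh'\|_{[Ks]}=o(k\ell/\sqrt n)=o(r\sqrt s)$.

The set $M$ is admissible in the definition of $\Delta(\hat T)$. Hence, for every $v\in V$,
$$
\langle v,Xz_M\rangle\le\frac{\|(G^\top v)_M\|^2+\|z_M\|^2}{2\sqrt n}\le\frac{2k\ell+\Delta(\hat T)}{2\sqrt n}\le\Big(1+\frac\eta2+o(1)\Big)r\sqrt s .
$$
This proves (a). It also shows that $\|z_M\|\le2\sqrt{k\ell}$.

For (b), fix $\delta'>0$. Take a maximal orthonormal family of vectors supported on $T^\star$ that satisfy $\|Gh_l\|_{[Ks]}>\delta'\sqrt{k\ell}$. By (B.5), its span $E$ has dimension at most $100/\delta'^2$ for large $n$. By maximality, the component of $z_M$ orthogonal to $E$ contributes at most $2\delta'r\sqrt s$ to $\xi$ in the norm $\|\cdot\|_{[Ks]}$.

The ball of radius $2\sqrt{k\ell}$ in $E$ has a $\delta'\sqrt{k\ell}$-net of bounded cardinality. Let $\Xi$ be the image of this net under $X$. It depends only on $X$ and $T^\star$. By (B.1), $\xi$ is within $(C\delta'+o(1))r\sqrt s$ of $\Xi$. It remains to take $\delta'$ small. $\square$

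### C.4. Proof of Theorem 3.4

By passing to subsequences, we may assume that $b=a-t$ and $r$ converge in the extended real line, and that $r-b$ has constant sign. There is nothing to prove if $\Psi(b,r)\to1$. By Lemma A.1, two cases remain. Fix $\eta\in(0,1/6)$, and write
$$
w=y-X\hat\beta=\mu^\star+\xi+\varepsilon .
$$
Since $n\Phi(-t)=o(s)$, only $o_P(s)$ indices have $|\varepsilon_i|>t$.

**Case 1: $b\to+\infty$ and $r\le b$.** Take $K=\lceil4/\eta^2\rceil$. By Proposition C.2(a), $\|\xi\|_{[Ks]}\le r_\eta\sqrt s\le2b\sqrt s$. So $|\xi_i|\le\eta b$ outside the $Ks$ largest entries. Put $b'=(1-3\eta)b$ and
$$
x_i=\min\{1,\ (|w_i|-t-\eta b)_+/b'\}.
$$
Discard the indices with $|\varepsilon_i|>t$, and the indices of $S$ with $|\varepsilon_i|>\eta b$. There are $o_P(s)$ of them. Every other index satisfies $|x_i-\mathbf 1_S(i)|\le(|\xi_i|-\eta b)_+/b'$. Hence, with probability tending to one,
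$$
\|x-\mathbf 1_S\|^2\le sD,\qquad D=r_\eta^2/b'^2+\eta .
$$
Let $\hat S$ be given by Lemma A.2. Since $|\hat S|=s$, we have $\mathrm{FDP}=\mathrm{FNP}$, and the risk is at most $D+o(1)$. By Lemma A.1, this is at most $\Psi(b,r)+O(\eta)+o(1)$, with an absolute implied constant.

**Case 2: $b$ and $r$ are bounded.** Put $r'=r_\eta+\eta$, fix $K\ge\sup_nr'^2/\eta^2$, and let
$$
\hat S=\{i:|w_i|>t+2\eta\}.
$$
Apply Proposition C.2(b) with $\delta=\eta^2$. By part (a), we may remove from $\Xi$ all vectors with $\|\xi'\|_{[Ks]}>r'\sqrt s$. With probability tending to one, some $\xi'\in\Xi$ satisfies $|\xi_i-\xi'_i|\le\eta$ for all but $\eta^2s$ indices. Apart from these indices, the numbers of false discoveries and of missed outliers are at most
$$
F_0(\xi')=\#\{i\notin S:|\xi_i'+\varepsilon_i|>t+\eta\},\qquad
F_1(\xi')=\#\{i\in S:|\mu_i^\star+\xi_i'+\varepsilon_i|\le t+3\eta\}.
$$

Fix $\xi'\in\Xi$. At most $Ks$ of its entries exceed $\eta$ in absolute value, and at most $4r'^2s/t^2$ exceed $t/2$. Therefore
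$$
\mathbb EF_0(\xi')\le2n\Phi(-t)+2Ks\,\Phi(-t/2)+4r'^2s/t^2=o(s).
$$
The count $F_1(\xi')$ is a sum of $s$ independent indicators, and
$$
\mathbb EF_1(\xi')\le\sum_{i\in S}\Phi(|\xi_i'|-b+3\eta)\le s\,\Psi(b-3\eta,r').
$$
Since $|\Xi|$ is bounded, the inequalities of Markov and Chebyshev control these counts for all $\xi'\in\Xi$ at once, up to $o_P(s)$.

We always have $\mathrm{FDP}\vee\mathrm{FNP}\le|\hat S\triangle S|/s$, as one checks by treating $|\hat S|\le s$ and $|\hat S|>s$ separately. By Lemma A.1, the risk is thus at most
$$
\Psi(b,r)+(5+r)\eta+2\eta^2+o(1).
$$
In both cases $\eta$ is arbitrary, which completes the proof. $\square$

## Appendix D. Proofs for Section 4

### D.1. Proof of Theorem 4.1

Work on the event (B.1)–(B.3). The vector $\tilde\mu$ minimizes $\|w-\mu\|^2+2J_\lambda(\mu)$, where $w=\mu^\star+\varepsilon-Xh$. Fix $\eta\in(0,1)$ and put $\Omega_j=\sum_{i\le j}\omega_i$.

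Let $F$ be any set of size $j\ge\eta s$. By (B.7),
$$
\sum_{i\in F}|(Xh)_i|\le C\Lambda^2\sqrt{j/n}+C\Lambda n^{-1/2}\Omega_j .
$$
Condition (4.3) gives $\Lambda^2/\sqrt n=o(\sqrt{s\log(n/s)})$. By concavity of $j\mapsto j\log(2n/j)$, we have $s\log(n/s)\le Cj\omega_j^2$ for $\eta s\le j\le n$. Since $\Omega_j\ge j\omega_j$, the right side above is $o(\Omega_j)$. With (B.3), we obtain, uniformly in $F$,
$$
\sum_{i\in F}|w_i-\mu^\star_i|\le(3+o(1))\Omega_j.\tag{D.1}
$$

**Missed outliers.** Suppose that $F=S\setminus\hat S$ has size $j\ge\eta s$. Perturb $\tilde\mu$ in the direction $\operatorname{sign}(w)_F$. Optimality and the triangle inequality for $J_\lambda$ give
$$
\sum_{i\in F}|w_i|\le\sum_{i\le j}\lambda_i\le A\Omega_j+A'j .
$$
Combine this with (D.1) and $\Omega_j\le j\sqrt{\log(2en/j)}$. We get $a\le(A+3+o(1))\sqrt{\log(n/s)}$, a contradiction for large $n$.

**False discoveries.** Suppose that $F=\hat S\setminus S$ has size $j\ge\eta s$. Shrink all the entries of $\tilde\mu_F$ towards zero by the same small amount. Their ranks in the resulting vector are distinct and at most $s+j$. So $J_\lambda$ decreases at rate at least $\sum_{i\le j}\lambda_{s+i}$. Optimality and (D.1) give
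$$
6\sum_{i\le j}\omega_{s+i}\le\sum_{i\in F}|w_i|\le(3+o(1))\Omega_j.\tag{D.2}
$$
On the other hand, $\omega_i-\omega_{s+i}\le\omega_j^{-1}\log(1+s/i)$ for $i\le j$. With $x=j/s\ge\eta$, this yields
$$
1-\frac{\sum_{i\le j}\omega_{s+i}}{\Omega_j}\le\frac{\log\binom{s+j}{s}}{j\omega_j^2}\le\frac{\log(e(1+x))}{x\,\omega_j^2}.
$$
The last quantity tends to zero uniformly, because either $x\ge\sqrt{n/s}$ or $\omega_j^2\ge\frac12\log(n/s)$. This contradicts (D.2).

Both kinds of errors therefore number fewer than $\eta s$ with probability tending to one. Since $\eta$ is arbitrary, the theorem follows. $\square$

### D.2. Proof of Theorem 4.2

Restrict the parameter space to the sparsity $k'=\min(k,\lceil a\sqrt{ns}\rceil)$, and define $\ell'$ and $r'$ accordingly. Assumption 3.1 still holds, since $\ell'\ge\ell$ and $k'\ell'\le k\ell$. For the sign design, $s/\ell'\to\infty$. Also $r'\ge\min(r,a)$ for large $n$.

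Since $k'\vee s\le2a\sqrt{ns}$, for large $n$ we have
$$
\ell'-\log_+(k'/s)\ge\log\frac p{4a^2n}\ge\frac\delta2\log n\ge\frac\delta2\log_+(k'/s).
$$
So Theorem 3.3 applies with $\alpha=1/(1+\delta/2)$. A variable $H$ with values in $\{0,a\}$ gives
$$
\Psi(a-t,c_\alpha r')\ge\tfrac12\min(1,c_\alpha^2r'^2/a^2),
$$
which is bounded away from zero. The second inequality of Theorem 3.3 completes the proof. $\square$
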